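# One-Pass Direct Pattern Sampling with Optimal Memory for up to Four Factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the memory needed to sample patterns from a dataset that can only be read as a stream. The target distribution is a given prior times the $c$-th power of frequency. For $c\in\{2,3,4\}$ we give a polynomial time sampler that reads $m$ records once, in any order, and uses $m^{1-2/c}$ memory, up to factors polynomial in the record length, $\log m$, and the inverse total variation error. This exponent is optimal. The sampler works for itemsets and for every other pattern language in which intersections of records can be weighed and sampled. We also show that the formula $1-2/c$, familiar from frequency moments, fails for larger $c$. In the worst case over such languages, the one-pass memory is $m^{1-1/(c-\Theta(\sqrt c))}$. The lower bound behind this statement uses parity constraints. For itemsets with $c\ge5$ the optimal exponent remains open.

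**Keywords:** Local patterns, Sampling, Data streams, Frequency moments

## 1. INTRODUCTION

This paper develops direct pattern sampling for datasets that are too large to be stored. Given $m$ data records and prior weights $b$, the task is to draw a pattern from

$$\mathcal F(F)=b(F)\,\mathsf{supp}(F)^c/Z, \tag{1}$$

where $\mathsf{supp}(F)$ counts the records supporting $F$ and $Z$ normalizes. Boley et al. [4] introduced two-step procedures for such distributions. Boley, Moens, and Gärtner [5] reduced their space requirement to linear and found that three or four factors give markedly better patterns than two. They closed by asking how to handle inputs that exceed main memory.

The natural tool is the theory of frequency moments [1]. If each record is expanded into the patterns it supports, then $Z$ is a weighted $c$-th moment. For $c>2$, moments over a universe of size $M$ can be estimated in about $M^{1-2/c}$ memory [10], and this is optimal [9]. Sketches for streams of rectangles depend on the universe in the same way [18]. For itemsets, however, $M$ is exponential in the record length, so these bounds can be far larger than the dataset. For $c\le2$ the dependence on $M$ is only polylogarithmic [15]. Work on streams of succinctly described sets has treated the size of their union [14, 16] and fractional moments [3].

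We therefore ask whether a record that stands for exponentially many patterns costs more memory than a record that stands for one. Up to four factors it does not. From thirteen factors on, it can.

### 1.1 Two-step Sampling in a Stream

Consider the patterns of support about $s$. They can be found in a subsample of about $m/s$ records [19]. Alternatively, one can draw about $s^{c-1}$ patterns from single records and count their later occurrences [1]. At $s=m^{1/c}$ both approaches cost $m^{1-1/c}$. Our samplers store both records and patterns:

**Step 1** keep a small, changing collection of records, called anchors; and

**Step 2** draw patterns from the intersection of the arriving record with anchors, and count their later occurrences.

The difficulty is to decide which anchors to forget before knowing which of their patterns matter. We let each anchor monitor the Euclidean norm of the support vector restricted to its own patterns. This costs very little memory, and an anchor whose norm grows slowly can be dropped. The resulting filter is optimal for three and four factors.

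### 1.2 Outline and Contributions

Throughout, $c\ge2$ is a fixed integer. We write memory bounds as $m^{1-1/\kappa}$, ignoring factors polynomial in the record length, $\log m$, and the inverse error.

- For every tractable pattern language (Section 2), we give a one-pass sampler with $\kappa=c/2$ for $c\le4$, and with $\kappa\le c-\sqrt{2c}+3/2$ for all $c$ (Sections 3 and 4, Theorem 7). It also estimates $Z$.
- A standard reduction shows that $\kappa\ge c/2$ for itemsets (Proposition 8). Thus the memory for three and four factors is $m^{1/3}$ and $m^{1/2}$.
- For records that are systems of parity constraints, we prove that one pass requires $\kappa>c-2\sqrt c$, and $\kappa>c/2$ whenever $c\ge13$ (Theorem 11). For large $c$, almost all of the classical improvement from $\kappa=c$ to $\kappa=c/2$ is lost.

| $c$ | 2 | 3 | 4 | 16 | 100 |
|---|---|---|---|---|---|
| one pattern per record | 1 | 1.5 | 2 | 8 | 50 |
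| lower bound, worst language | 1 | 1.5 | 2 | 9 | 81 |
| upper bound, all tractable languages | 1 | 1.5 | 2 | 11.9 | 87.4 |

*Table 1: Values of $\kappa$. Smaller values mean less memory.*

The upper bounds cover the frequency and area distributions of [5]. They cover the rare-singleton distributions once the singleton frequencies are known. Distributions involving class labels are not treated.

## 2. PRELIMINARIES

We extend weights additively to sets. To **draw from $A$ at rate $\beta$** means to create, independently for each $F\in A$, a Poisson number of copies of $F$ with mean $\beta b(F)$. This is done by taking $\mathrm{Poi}(\beta b(A))$ independent samples from $b$ restricted to $A$.

We use the Mecke formula [12, Theorem 4.1]: for a Poisson process $\Pi$ with intensity $\lambda$ on a finite set and any $f\ge0$,

$$\mathbb E\sum_{z\in\Pi}f(z,\Pi-z)=\sum_z\lambda(z)\,\mathbb E f(z,\Pi).$$

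### 2.1 Pattern Languages and Streams

A **pattern language** consists of a finite set $\mathcal L$, prior weights $b\ge0$, and a set $A(D)\subseteq\mathcal L$ of supported patterns for each possible record $D$. Records and patterns have $N$-bit descriptions, and nonzero weights lie in $[2^{-N},2^N]$. The language is **tractable** if the following take time polynomial in $N$:

- testing whether $F\in A(D)$;
- computing the weight of an intersection of at most $c$ sets $A(D)$, and sampling from $b$ restricted to it.

In the **itemset language**, $A(D)=\{F\subseteq D:|F|\ge2\}$, and $b$ is a product or a sum of given singleton weights. It is tractable by [5, Section 3.3]. In the **parity language**, $\mathcal L=\mathbb F_2^d$, $b\equiv1$, and $A(D)$ is the solution set of a linear system $D$. It is tractable by Gaussian elimination.

The input is a stream $D_1,D_2,\dots$ of at most $m$ records, where $m$ is known. Put $A_t=A(D_t)$. A time $t$ is an **occurrence** of $F$ if $F\in A_t$. Let $n_{t,t'}(F)$ count the occurrences in $[t,t']$, and let $r_t(F)$ count those from $t$ to the end.

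Constants may depend on $c$. The notation $\tilde O$ hides factors polynomial in $N$, $\log m$, and $1/\varepsilon$, where $\varepsilon$ is the permitted error.

### 2.2 Retention Tables

Stored patterns and stored records are managed by one rule, a relative of pick-and-drop sampling [8]. A **retention table** with parameter $\gamma\ge1$ holds entries with changing scores in $[1,m]$. It removes an entry whenever the younger entries in the table have total score greater than $\gamma$ times its own. When a record arrives, we first update the scores and then insert new entries one at a time. The rule is enforced after the update and after each insertion.

Given **loads** $w_1,\dots,w_m\ge0$, call an occurrence $t$ of $F$ **$\gamma$-endangered** if

$$w_t+\dots+w_{t'}>\gamma\, n_{t,t'}(F)\quad\text{for some }t'\ge t.$$

**Lemma 1.** *A retention table holds $O(\gamma\log(2\gamma m))$ entries. For any loads, each pattern has at most $\sum_t w_t/\gamma$ endangered occurrences.*

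*Proof.* Add up the scores from the youngest entry to the oldest. The sum starts at $1$ or more, grows by a factor of at least $1+1/\gamma$ with each entry, and ends at most at $(\gamma+1)m$. This gives the first claim.

For the second, take the first endangered occurrence with a witnessing interval, and repeat after the end of that interval. The resulting disjoint intervals cover all endangered occurrences. Each contains fewer occurrences than its load divided by $\gamma$. □

## 3. ONE-PASS DIRECT SAMPLING

In this section we split (1) into support levels, reduce sampling to a single level, and treat the low levels.

### 3.1 Levels

Let $\chi(1)=1$ and $\chi(k)=k^c-2(k-1)^c+(k-2)^c$ for $k\ge2$. Then $0\le\chi(k)\le c^2k^{c-2}$. The **levels** are $s=1,2,4,\dots,2^{\lceil\log_2m\rceil}$, and $\Lambda$ denotes their number. Define

$$\psi_s(r)=\sum_{s/2<k\le s}(r-k+1)_+\,\chi(k).$$

Then $\sum_s\psi_s(r)=r^c$ for $0\le r\le m$, and

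$$\Delta_s(r):=\psi_s(r)-\psi_s(r-1)=\sum_{s/2<k\le\min(r,s)}\chi(k)\le c^2s^{c-1}. \tag{2}$$

Only patterns in $H=\{F:\mathsf{supp}(F)>s/2\}$ contribute to level $s$. If $Z\le1$, then for $1\le j\le c$,

$$\sum_F b(F)\,\mathsf{supp}(F)^j\le1,\qquad b(H)\le(2/s)^c,\qquad \sum_{F\in H}b(F)\,\mathsf{supp}(F)\le(2/s)^{c-1}. \tag{3}$$

A **level sampler** with small parameter $\delta>0$ reads the stream once. It returns either a supported pattern $\boldsymbol X$ of positive weight or the failure symbol $\perp$. Whenever $Z\le1$, it must satisfy

$$\sum_F\bigl|\mathbb P[\boldsymbol X=F]-\delta\, b(F)\,\psi_s(\mathsf{supp}(F))\bigr|=O(\delta^2). \tag{4}$$

We will always have $1/\delta=\tilde O(1)$.

### 3.2 Algorithm

A **trial** runs the sampler of a uniformly random level. Since $Z$ is unknown, we try all $O(N+\log m)$ powers of two in its possible range.

**Algorithm 1: One-pass framework**

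1. For each guess $2^i$, run two batches of independent trials with prior $b/2^i$. All trials share one pass.
2. Let $\hat z_i$ be $\Lambda/\delta$ times the fraction of successful trials in the first batch.
3. Choose the largest $i$ with $\hat z_i\ge1/3$. If there is none, return the estimate $0$.
4. Return the estimate $2^i\hat z_i$ and the first successful output in the second batch for $i$.

**Proposition 2.** *Suppose every level has a sampler with memory $M$, and let $0<\varepsilon,\eta\le1/2$. With memory $\tilde O(M\log(1/\eta))$, Algorithm 1 estimates $Z$ within a factor $1\pm\varepsilon$ with probability at least $1-\eta$. If $Z>0$, its pattern is within total variation distance $\varepsilon+\eta$ of $\mathcal F$.*

*Proof.* Take $\delta$ to be a sufficiently small constant times $\varepsilon/\Lambda$. Consider a guess with $z_i=Z/2^i\le1$. By (4), the output probabilities of a trial, multiplied by $\Lambda/\delta$, are within $\ell_1$-distance $\varepsilon/100$ of $z_i\mathcal F$. By Chernoff bounds, batches of size $\tilde O(\log(1/\eta))$ give $|\hat z_i-z_i|\le\varepsilon/50$ for all these guesses, except with probability $\eta/2$.

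If $Z>0$, the smallest such guess has $z_i>1/2$ and passes line 3. Hence the chosen guess has $1/4\le z_i\le1$. Its estimate is accurate, and a successful trial has a law within $\varepsilon$ of $\mathcal F$. The second batch contains a success except with probability $\eta/2$. If $Z=0$, no trial succeeds. □

*Remark 1.* When $Z\le1$, each level sampler below draws polynomially many patterns in expectation. We abort a trial that exceeds $\delta^{-2}$ times this bound. This preserves (4) and bounds the running time for wrong guesses. We describe the samplers with real numbers. Precision of $\tilde O(1)$ bits suffices, since they make polynomially many random choices and need scores only up to constant factors.

### 3.3 Low Levels

A **token** is a stored pattern with a counter of its occurrences from its creation on, the current record included. The first level sampler stores only tokens.

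At time $t$, draw tokens from $A_t$ at rate $\beta=\delta c^2s^{c-1}$. Keep them in a retention table with $\gamma=s^{c-2}$, using the counters as scores. At the end, **accept** a token with counter $r$ with probability $\Delta_s(r)/(c^2s^{c-1})$. Return a uniformly chosen accepted token, if there is one.

In all analyses, the **free run** uses the same random choices as the algorithm but never removes an entry from a retention table.

**Proposition 3.** *This is a level sampler with memory $\tilde O(s^{c-2})$.*

*Proof.* In the free run, the accepted tokens form a Poisson process of intensity $\delta b(F)\psi_s(\mathsf{supp}(F))$, by telescoping (2). Its total intensity is at most $\delta$, so the free run satisfies (4).

Let $w_t$ be the sum of the final counters of the tokens created at time $t$ in the free run. By (3), $\mathbb E\sum_tw_t\le\beta$. A token can be removed only if its creation time is endangered with respect to the loads of the other tokens. Only tokens in $H$ can be accepted. By the Mecke formula and Lemma 1, the expected number of these that are removed is at most

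$$\beta\, b(H)\cdot\beta/\gamma=O(\delta^2).$$

So the two runs agree except with probability $O(\delta^2)$. □

For $c=2$ all levels are cheap. Acceptance does not alter the tables, so it can be carried out after every prefix. Proposition 2 and a union bound give the following tool.

**Corollary 4.** *With memory $\tilde O(1)$ one can maintain an estimate $\hat Q$ of the second moment $Q=\sum_Fb(F)\,\mathsf{supp}(F)^2$ of the current prefix. Except with probability $\delta^2/m$, it satisfies $Q\le\hat Q\le4Q$ at all times.*

## 4. SUBLINEAR SPACE SAMPLING

We now give two level samplers that use anchors, and then choose the best sampler for each level.

### 4.1 Filtered Anchors

Let $c\ge3$ and $\beta=\delta c^2s^{c-2}$. The weight of a level may be concentrated on few records or spread over many. As in precision sampling [2], we give each record a random scale $u_t$ to cover all cases at once.

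**Algorithm 2: Filtered anchors**

1. For record $t$, draw $u_t$ uniformly from $[0,1]$. Make it an anchor if $\delta^2/m\le u_t\le1/s$.
2. For each stored anchor $t$, apply Corollary 4 to the sets $A_t\cap A_{t'}$, $t'\ge t$. This gives an estimate $\hat Q_{t,t'}$ of
$$Q_{t,t'}=\sum_{F\in A_t}b(F)\,n_{t,t'}(F)^2.$$
3. Keep the anchors in a retention table with parameter $\gamma_1$. The score of $t$ is $(\beta s\hat Q_{t,t'}/u_t)^{1/2}$, clipped to $[1,m]$.
4. At each time $t'\ge t$, a stored anchor $t$ draws tokens from $A_t\cap A_{t'}$ at rate $\beta/u_t$. All tokens share a retention table with parameter $\gamma_2$, with counters as scores.
5. At the end, accept a token with counter $r\in(s/2,s]$ with probability $\chi(r)/(c^2s^{c-2})$. Reject all other tokens.
6. A stored anchor **fires** if at least two of its tokens are accepted. If exactly one anchor fires, return a uniformly chosen accepted token of that anchor. Otherwise return $\perp$.

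Requiring two tokens makes the firing probability almost linear in an anchor's weight. The second arrival time of a unit Poisson process has density $ye^{-y}$, so its reciprocal has mean $1$. Together with $\mathbb P[\mathrm{Poi}(y)\ge2]\le y^2/2$, this gives

$$\int_0^\infty\mathbb P[\mathrm{Poi}(a/u)\ge2]\,du=a,\qquad \int_v^\infty\mathbb P[\mathrm{Poi}(a/u)\ge2]\,du\le\frac{a^2}{2v}. \tag{5}$$

**Proposition 5.** *For $c\ge3$ and suitable $\gamma_1,\gamma_2$, Algorithm 2 is a level sampler with memory*

$$\tilde O\bigl(m/s^2+\sqrt{m\,s^{c-4}}+s^{c-3}\bigr).$$

*Proof.* Assume $Z\le1$. Let $P_t=\{F\in A_t:r_t(F)>s/2\}\subseteq H$ and $\pi_t=b(P_t)$. Put

$$a_t=\delta\sum_{F\in A_t}b(F)\Delta_s(r_t(F)),\qquad \bar a_t=\beta s\pi_t,\qquad y_t=\sum_{F\in A_t}b(F)\,\mathsf{supp}(F)^2.$$

From (2) and (3),

$$a_t\le\bar a_t=O(\delta/s),\qquad \sum_t\bar a_t=O(\delta),\qquad \sum_ty_t\le1. \tag{6}$$

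*The free run.* Given $u_t$, the accepted tokens of anchor $t$ form a Poisson process on $A_t$ with intensity $\delta b(F)\Delta_s(r_t(F))/u_t$. By (5), record $t$ fires with probability between $a_t-\delta^2/m-sa_t^2/2$ and $a_t$. Given that it fires, a uniformly chosen accepted token equals $F$ with probability $\delta b(F)\Delta_s(r_t(F))/a_t$.

Different records fire independently, so $t$ fires together with another record with probability $O(\delta a_t)$. By (6), all these errors sum to $O(\delta^2)$. Summing $\Delta_s(r_t(F))$ over the occurrences of $F$ gives $\psi_s(\mathsf{supp}(F))$. Thus the free run satisfies (4).

Call an anchor **typical** if $\delta\bar a_t\le u_t\le\bar a_t/\delta$. By (5), the probability that an atypical anchor fires in the free run is at most $\sum_t2\delta\bar a_t=O(\delta^2)$. Removals never cause an anchor to fire. It therefore suffices to show that, except with probability $O(\delta^2)$, no typical anchor $t$ is removed or loses a token in $P_t$. We discard the event that some estimate $\hat Q$ is inaccurate, which has probability at most $\delta^2$.

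*Removal of anchors.* Since $Q_{t,t'}\le y_t$, the score of anchor $t$ never exceeds $w_t=1+2\sqrt{\beta sy_t/u_t}$. Set $w_t=0$ for other records. Integrating over $u_t\le1/s$ and applying Cauchy–Schwarz gives

$$\mathbb E\sum_tw_t\le m/s+4\sum_t\sqrt{\beta y_t}\le m/s+4\sqrt{\beta m}. \tag{7}$$

Suppose a typical anchor $t$ is removed at time $t'$. Its score is then at least $\min\{m,\sqrt{\delta Q_{t,t'}/\pi_t}\}$. By Markov's inequality, at least half of the weight of $P_t$ lies on patterns with $n_{t,t'}(F)^2\le2Q_{t,t'}/\pi_t$. With $\gamma'=\gamma_1\sqrt{\delta/2}$, each of these patterns satisfies

$$w_{t+1}+\dots+w_{t'}>\gamma'\,n_{t,t'}(F).$$

Let $E_{t,F}$ be the event that this inequality holds for some $t'$. These events depend only on $u_{t+1},u_{t+2},\dots$, and $E_{t,F}$ implies that $t$ is a $\gamma'$-endangered occurrence of $F$. By independence from $u_t$, Markov's inequality, and Lemma 1, a typical anchor is removed with probability at most

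$$\sum_{t:\pi_t>0}\frac{\bar a_t}{\delta}\cdot\frac2{\pi_t}\sum_{F\in P_t}b(F)\,\mathbb P[E_{t,F}]\le\frac{2\beta s}{\delta}\,b(H)\,\frac{\mathbb E\sum_tw_t}{\gamma'}=O\!\left(\frac{\mathbb E\sum_tw_t}{s\gamma'}\right).$$

By (7), this is $O(\delta^2)$ for some $\gamma_1=\tilde O(1+m/s^2+\sqrt{ms^{c-4}})$.

*Removal of tokens.* Let $V$ be the sum of all final counters in the free run, and let $\ell=\ln(m/\delta^2)$. Anchor $j$ contributes at most $\beta y_j/u_j$ in conditional expectation. Hence

$$\mathbb E[V\mid u_t]\le\beta\ell+\beta y_t/u_t.$$

Given all scales, the tokens form a Poisson process. As in Proposition 3, the Mecke formula and Lemma 1 bound the expected number of tokens in $P_t$ lost by anchor $t$, given $u_t$, by $(\beta\pi_t/u_t)\,\mathbb E[V\mid u_t]/\gamma_2$. Integrating over the typical range and summing over $t$ gives at most

$$\frac{\beta}{s\gamma_2}\sum_t\Bigl(2\ell\,\bar a_t\ln(1/\delta)+\frac{y_t}{\delta}\Bigr).$$

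By (6), this is $O(\delta^2)$ for some $\gamma_2=\tilde O(s^{c-3})$.

Each table entry takes $\tilde O(1)$ memory, so Lemma 1 gives the stated bound. □

### 4.2 Nested Anchors

High levels and large $c$ call for intersections of more records. Fix integers $1\le h\le c-1$ and $R\ge1$ with $(2R)^h\le\delta s$. Put

$$k=\lfloor\delta s/(2R)^h\rfloor,\qquad k_i=k(2R)^{h-i}\quad(0\le i\le h).$$

Then $\delta s/2\le k_0\le\delta s$. The whole stream is the block of depth $0$. Each block of depth $i-1$ is cut into $R$ nearly equal consecutive blocks of depth $i$.

For each $i=1,\dots,h$ independently, a record becomes an **$i$-anchor** with probability $\alpha_i=\min\{1,L/k_{i-1}\}$, where $L=2\ln(hm2^N/\delta^2)$. It is stored until its block of depth $i$ ends. An occurrence of $F$ is an **opportunity** if, for every $i$, a previously stored $i$-anchor supporting $F$ is still present.

**Algorithm 3: Nested anchors**

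1. At time $t$, consider every tuple of stored anchors, one for each depth. Draw from its intersection with $A_t$ at rate $\beta=\delta c^2s^c/k$.
2. Keep a drawn pattern as a token with probability one over the number of tuples supporting it, as in [11]. Tokens are never removed.
3. For each token, count the occurrences $r$ from its creation on. Also count the occurrences $r'$ from the $k$-th later opportunity on, with $r'=0$ if there is no such opportunity.
4. Accept the token with probability $\min\{1,(\psi_s(r)-\psi_s(r'))/(c^2s^c)\}$. Return a uniformly chosen accepted token, if there is one.

**Proposition 6.** *For $1\le h\le c-1$ and real $1\le R\le s^{1/h}$, there is a level sampler with memory*

$$\tilde O\bigl(m/(sR)+s^{c-1-h}R^{h(h+1)/2}\bigr).$$

*Proof.* If $s<2^c/\delta$, use Proposition 3. Otherwise replace $R$ by $\max\{1,\lfloor\delta R/2\rfloor\}$ and run Algorithm 3. This changes the bound by a factor $\tilde O(1)$.

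We claim that, except with probability $\delta^2$, any $k_0$ consecutive occurrences of any pattern contain $k$ opportunities. Suppose $k_{i-1}$ of them lie in one block of depth $i-1$ and have supporting anchors of all depths below $i$. This holds for $i=1$. All but at most $Rk_i=k_{i-1}/2$ of them are followed by $k_i$ others in the same block of depth $i$. Except with probability $e^{-L/2}$, one of these becomes an $i$-anchor, and its $k_i$ followers continue the induction. A union bound over depths, patterns, and starting times proves the claim.

Fix anchors for which the claim holds. Each opportunity of $F$ creates tokens with intensity $\beta b(F)$. Since $r-r'\le k_0\le s$, (2) shows that the minimum in line 4 is attained by its second term. The differences telescope, so the accepted tokens form a Poisson process with intensity

$$\frac{\delta b(F)}k\sum_{t\text{ among the first }k\text{ opportunities}}\psi_s(r_t(F)).$$

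This vanishes outside $H$. For $F\in H$, the first $k$ opportunities lie among the first $k_0$ occurrences. The total deviation from $\delta b(F)\psi_s(\mathsf{supp}(F))$ is therefore at most $\delta\,b(H)\,k_0c^2s^{c-1}=O(\delta^2)$. This proves (4).

A block of depth $i$ contains $\tilde O(m/(sR))$ anchors of that depth in expectation. By (3), the expected number of drawn patterns is at most

$$\beta\prod_{i=1}^h\alpha_i\sum_Fb(F)\,\mathsf{supp}(F)^{h+1}=\tilde O\Bigl(s^c\prod_{i=0}^h\frac{R^i}s\Bigr).$$

Chernoff bounds for the anchors and Markov's inequality for the tokens allow us to enforce the stated memory limit at the cost of an $O(\delta^2)$ abort probability. □

### 4.3 Space Complexity

Set $\kappa(2)=1$, $\kappa(3)=3/2$, and

$$\kappa(c)=\min\{c-2,\ c-\sqrt{2c}+3/2\}\quad\text{for }c\ge4.$$

In particular, $\kappa(c)=c/2$ for $c\le4$.

**Theorem 7.** *For every fixed integer $c\ge2$ and every tractable language, there is a polynomial time one-pass algorithm with memory $\tilde O(m^{1-1/\kappa(c)})$ and the following guarantee. On any stream of at most $m$ records with $Z>0$, it samples within total variation distance $\varepsilon$ of $\mathcal F$. With probability at least $1-\varepsilon$, it also estimates $Z$ within a factor $1\pm\varepsilon$.*

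*Proof.* By Proposition 2 and Remark 1, it suffices to choose a sampler for each level.

For $c=2$, use Proposition 3 throughout. For $c\ge3$, use it when $s\le m^{1/c}$, at cost $m^{1-2/c}$. For $c=3$, Proposition 5 handles the remaining levels at cost $m^{1/3}$.

For $c\ge4$, use Proposition 5 when $m^{1/c}<s\le m^{1/(c-2)}$. Each of its three terms is then at most $m^{1-1/(c-2)}$. For larger $s$, Proposition 6 with $h=c-1$ and $R=1$ gives the same bound.

It remains to achieve $\kappa=c-\sqrt{2c}+3/2$. Put $W=m^{1/\kappa}$. For $s\ge W$, again take $h=c-1$ and $R=1$. For $s=W^x$ with $0\le x<1$, take

$$R=W^{1-x},\qquad h=\min\{c-1,\lfloor x/(1-x)\rfloor\},$$

using Proposition 3 if $h=0$. The cost is $\tilde O(m/W+W^{E(x)})$, where

$$E(x)=(c-1-h)x+(1-x)h(h+1)/2.$$

The function $E$ is continuous and piecewise linear, and it vanishes at both ends of $[0,1]$. At a breakpoint $x=h/(h+1)$ it equals

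$$c+\frac12-\frac c{h+1}-\frac{h+1}2\le c+\frac12-\sqrt{2c}=\kappa-1.$$

Hence $W^{E(x)}\le m/W$. □

## 5. LOWER BOUNDS

The bounds in this section count the bits kept between records. They allow unlimited computation.

### 5.1 Itemsets

We use the usual reduction from multiparty disjointness [1]. Suppose $t$ players hold subsets of $[n]$ that are either pairwise disjoint, or share one element and are otherwise disjoint. Distinguishing the two cases with sufficiently small constant error requires $\Omega(n/t)$ bits of blackboard communication [9].

**Proposition 8.** *For $c\ge3$, a one-pass itemset sampler with total variation error at most $1/10$ needs $\Omega(m^{1-2/c})$ bits. This holds even with unit singleton weights and $N=O(\log m)$.*

*Proof.* Take $n=\lfloor m/2\rfloor$ and $t=\lceil(100n)^{1/c}\rceil$. Represent element $i$ by the record $\{2i-1,2i\}$, which supports exactly one pattern. A common element, if present, has probability at least $0.99$ under $\mathcal F$.

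The players run the sampler in turn, and two of them report whether they hold its output. The error is one-sided and can be reduced by constantly many repetitions. Memory $S$ thus gives a protocol with $O(tS+\log m)$ bits, so $S=\Omega(n/t^2)$. □

### 5.2 Parity Patterns

We hide one pattern in about $s$ of $m$ random records. With one pattern per record this is the needle problem, whose memory complexity is about $m/s^2$ [6, 13]. We show that large records raise the requirement almost to $m/s$. The proof follows the likelihood ratio of the hidden pattern and trims it whenever it becomes too concentrated. Trimming of this kind was used by Raz [17], and the information accounting in Lemma 9(a) is that of [7].

Fix an integer $K\ge1$ such that $\kappa_K=K(c-K-1)/(K+1)>1$. Asymptotics refer to $m\to\infty$. Put

$$L=\lceil\log m\rceil,\qquad s=(mL^{K+2})^{1/(c-K-1)},\qquad \eta=(sL)^{-1/K}.$$

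Let $q$ and $B$ be the least powers of two with $q\ge m$ and $B\ge(sL)^{K+1}$. Set

$$p=s/q,\qquad S=\lfloor\eta/(5p)\rfloor=m^{1-1/\kappa_K}/\operatorname{polylog}m.$$

The pattern space is $\mathcal L=\mathbb F_2^d$ with $2^d=qB$. Let $\nu$ be the uniform law on affine subspaces with $B$ points. These have descriptions of $O(\log^2m)$ bits.

Choose $x\in\mathcal L$ uniformly. In the **null stream**, the $m$ records are independent draws from $\nu$. In the **planted stream**, each record is instead, with probability $p$, drawn from $\nu$ conditioned on containing $x$. Its density with respect to $\nu$ is then $1+p\varphi(A,x)$, where

$$\varphi(A,x)=q\,\mathbf 1[x\in A]-1.$$

Norms refer to the uniform probability measure on $\mathcal L$, or to $\nu$. Define

$$Tg(A)=\mathbb E_x[g(x)\varphi(A,x)]=\operatorname{avg}_Ag-\operatorname{avg}_{\mathcal L}g.$$

All pairs of distinct points lie in a random subspace with the same probability $p_2$. For centered $g$ this gives $\mathbb E(\sum_{x\in A}g(x))^2=(1/q-p_2)\sum_xg(x)^2\le B\|g\|_2^2$. Hence

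$$\|T\|_{2\to2}=\|T^*\|_{2\to2}\le B^{-1/2}. \tag{8}$$

Consider a deterministic algorithm with $S$-bit states $v_0,\dots,v_m$, whose transitions may depend on time. From here on, $\mathbb P$ and $\mathbb E$ refer to the null stream. Fix $t$. For $j\le t$, let

$$\rho_j(A)=\frac{\mathbb P[v_t\mid v_{j-1},A_j=A]}{\mathbb P[v_t\mid v_{j-1}]}.$$

This is the density of $A_j$ given $A_1,\dots,A_{j-1}$ and $v_t$. The product telescopes to $\prod_{j\le t}\rho_j(A_j)=1/\mathbb P[v_t]$. Call $j$ **marked** if $\rho_j(A_j)>4$, and put $\xi_j=\min\{\rho_j,4\}-1$. Marked records play the role of stored records.

**Lemma 9.** *(a) $\sum_{j\le t}\mathbb E\|\xi_j\|_2^2\le6S$. (b) More than $5S$ indices are marked with probability at most $2^{-S}$.*

*Proof.* Taking logarithms of the telescoping product gives

$$\sum_j\mathbb E\,\mathbb E_\nu[\rho_j\ln\rho_j]=\mathbb E\ln(1/\mathbb P[v_t])\le S\ln2.$$

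Part (a) follows from $z\ln z-z+1\ge(\min\{z,4\}-1)^2/8$.

For (b), note that $\sqrt z\,(5/4)^{\mathbf 1[z>4]}\le(1+z)/2$. So, given $v_t$ and the earlier records, $\rho_j(A_j)^{-1/2}(5/4)^{\mathbf 1[j\text{ marked}]}$ has expectation at most $1$. If $J$ is the number of marked indices, multiplying over $j$ gives $\mathbb E[(5/4)^J\mid v_t]\le\mathbb P[v_t]^{-1/2}$. Thus $\mathbb E(5/4)^J\le2^{S/2}$, and Markov's inequality completes the proof. □

We next describe the likelihood ratios that stored records can explain. Let $\mathcal G$ consist of all functions $g$ on $\mathcal L$ such that $0\le g\le g^{(0)}+\dots+g^{(K-1)}$ for some functions with

$$g^{(0)}=1,\qquad 0\le g^{(k)}\le(sL)^k,\qquad \|g^{(k)}\|_1\le\eta^k.$$

The class is compact and convex. Its members and their components have $2$-norm at most $G=K(sL\eta)^{(K-1)/2}$. Define the **excess**

$$\operatorname{ex}(f)=\min_{g\in\mathcal G}\|(f-g)_+\|_1.$$

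It is convex and monotone, and $\operatorname{ex}(f+e)\le\operatorname{ex}(f)+\|e\|_1$.

Define a **trimmed stream** inductively. Let $f_t(v,x)$ be its probability of reaching state $v$ at time $t$ given $x$, divided by $\mathbb P[v_t=v]$. For each $v$, choose $g_t(v,\cdot)\in\mathcal G$ with $g_t\le f_t$ and $\|f_t-g_t\|_1=\operatorname{ex}(f_t)$, and fix components for it. The next record is planted with probability $p\,g_t(v_t,x)/f_t(v_t,x)$ in place of $p$. We omit the state argument below.

**Lemma 10.** *For every $t\le m$, $\mathbb E\operatorname{ex}(f_t)=O(1/(sL))$.*

*Proof.* By construction, $f_j=\mathbb E[f_{j-1}+p\,g_{j-1}\varphi(A_j,\cdot)\mid v_j]$. The Markov property of the states gives

$$f_t=1+p\sum_{j\le t}\mathbb E[g_{j-1}\varphi(A_j,\cdot)\mid v_t].$$

In each term, condition further on $v_{j-1}$ and write the density of $A_j$ as $\rho_j=1+\xi_j+(\rho_j-4)_+$. The constant contributes zero. Using $\varphi(A,\cdot)\le q\mathbf 1_A$ on the last part yields

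$$f_t\le1+e+\mathbb E[\Phi\mid v_t], \tag{9}$$

where

$$e=p\sum_{j\le t}\mathbb E\bigl[g_{j-1}\,|T^*\xi_j|\bigm|v_t\bigr],\qquad \Phi=s\sum_{j\text{ marked}}\mathbf 1_{A_j}\,g_{j-1}.$$

Put $\zeta=pG\sqrt{mS/B}$. By Cauchy–Schwarz, (8), and Lemma 9(a), $\mathbb E\|e\|_1=O(\zeta)$.

Now $\Phi\le\Phi^{(1)}+\dots+\Phi^{(K)}$, where

$$\Phi^{(k)}=s\sum_{j\text{ marked}}\mathbf 1_{A_j}\,g_{j-1}^{(k-1)}.$$

Except with probability $2^{-S}+qB/L!=m^{-\omega(1)}$, at most $5S$ indices are marked and no point lies in more than $L$ records. The exceptional event contributes $m^{-\omega(1)}$ to the expected excess, because $\Phi$ is polynomially bounded. Outside it, $\Phi^{(k)}\le(sL)^k$, and since $5pS\le\eta$,

$$\|\Phi^{(k)}\|_1=p\sum_{j\text{ marked}}\operatorname{avg}_{A_j}g_{j-1}^{(k-1)}\le\eta^k+p\sqrt{5S}\,\Bigl(\sum_{j\le t}\bigl(Tg_{j-1}^{(k-1)}(A_j)\bigr)^2\Bigr)^{1/2}.$$

The last sum runs over all $j$, and $A_j$ is independent of $v_{j-1}$. By (8), the last term therefore has expectation $O(\zeta)$.

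For $k<K$, scale $\Phi^{(k)}$ down, if necessary, to $1$-norm $\eta^k$. Together with the constant $1$, these functions sum to a member of $\mathcal G$. Charging the removed parts and all of $\Phi^{(K)}$ to the excess gives

$$\mathbb E\operatorname{ex}(1+\Phi)\le\eta^K+O(\zeta)+m^{-\omega(1)}.$$

By (9) and Jensen's inequality, $\mathbb E\operatorname{ex}(f_t)$ obeys the same bound. Finally, $\eta^K=1/(sL)$, and $p^2mS\le s\eta$ gives

$$\zeta^2=O\bigl((sL\eta)^K/B\bigr)=O\bigl((sL)^{-2}\bigr).\qquad\square$$

**Theorem 11.** *Let $c$ and $K\ge1$ be fixed integers with $\kappa_K=K(c-K-1)/(K+1)>1$. In the parity language with $N=O(\log^2m)$, every one-pass sampler with total variation error at most $1/10$ needs*

$$m^{1-1/\kappa_K}/\operatorname{polylog}m$$

*bits. The same holds for estimating $Z$ within a factor $2$ with probability $2/3$.*

*Proof.* Take an algorithm with $S$ bits and fix its random choices. Couple the planted and trimmed streams until a planting is first suppressed. By Lemma 10, this happens with probability at most

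$$p\sum_{t<m}\mathbb E\|f_t-g_t\|_1=O(1/L).$$

The total variation distance between the trimmed and null laws of $(x,v_m)$ is

$$\mathbb E\|(f_m-1)_+\|_1\le\mathbb E\operatorname{ex}(f_m)+\sum_{k=1}^{K-1}\eta^k=o(1).$$

So the planted and null laws of $(x,v_m)$ are at distance $o(1)$, uniformly in the fixed choices. In particular, the algorithm outputs $x$ with probability $o(1)$.

In the planted stream, $\mathsf{supp}(x)\ge s/4$ with probability $1-o(1)$. Every other pattern lies in each record independently with probability at most $1/q$, so its support has bounded $c$-th moment. These patterns contribute $O(qB)=O(s^c/L)$ to $Z$ in expectation. Hence $\mathcal F(x)=1-o(1)$ with probability $1-o(1)$, and the algorithm is not a valid sampler.

In the null stream, $\mathbb EZ=O(s^c/L)$. An estimate within a factor $2$ would therefore distinguish the two streams, which is also impossible. □

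With $j=K+1$ we have $\kappa_K=c+1-j-c/j$. Taking $j=\lceil\sqrt c\rceil$ gives $\kappa_K>c-2\sqrt c$. Taking $j=3$ gives $\kappa_K=2c/3-2$, which exceeds $c/2$ for $c\ge13$.

## 6. DISCUSSION

Two-step sampling from (1) does not need the dataset in memory. For the three and four factor distributions favored by the experiments of [5], one pass with memory $\tilde O(m^{1/3})$ and $\tilde O(m^{1/2})$ suffices, and neither exponent can be lowered. For many factors, Theorems 7 and 11 place the worst-case value of $\kappa$ between $c-2\sqrt c$ and $c-\sqrt{2c}+3/2$. Streams of succinct sets therefore follow a different law from streams of single elements.

Several questions remain. The first integer $c$ at which the two laws differ lies between $5$ and $13$. The proof of Theorem 11 relies on the expansion property (8) and does not carry over to itemsets, for which $m^{1-2/c}$ might suffice for every $c$. Unlike coupling from the past, our samplers are approximate, with cost polynomial in $1/\varepsilon$. Their hidden factors are large, and we have not evaluated them experimentally.
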